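# Gradient boosting for extremes: one-sided guarantees and certification of insurability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosted Generalized Pareto (GP) regressions are used to argue that a risk is insurable because the fitted tail indices are small, although nothing ensures that the trees approximate the true parameters. We ask whether a wrong fit can understate the tail. In the orthogonal parametrization, the shape gradient of the GP loss turns out to be a strictly proper scoring rule, up to a term free of the data. Consequently, every stationary point of the risk overstates the mean of $\xi/(1+\xi)$, by exactly its approximation error. For the algorithm itself, run on $k$ excesses with $J$ leaves in total, the mean fitted shape falls below a harmonic mean of the true shapes by at most order $k^{-1/2}+J/k$, up to a logarithm. This holds at all iterations, without smoothness, convergence or correct specification. Since an average may hide a small dangerous group, we also find the optimal rate for upper confidence bounds on the share of infinite-mean risks that are valid for arbitrary parameter functions. With nonnegative shapes, at laws with bounded scales and shapes at most $\xi_U<1$, $\xi_U\ne1/2$, this rate is $k^{-\min\{(2-\xi_U)/3,\,1-\xi_U\}}$.

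## 1 Introduction

In insurance, the two possible errors on a tail index have different consequences. Overestimating it makes a cover expensive, while underestimating it may lead to pooling risks that have no finite mean. With covariates, the index is commonly obtained by fitting a GP distribution to the excesses above a threshold, using additive models (Chavez-Demoulin and Davison, 2005), trees (Farkas et al., 2024), forests (Gnecco et al., 2024) or gradient boosting (Velthoen et al., 2023).

Lhaut and Lopez (2026) study boosting after the reparametrization $\nu=\sigma(1+\xi)$, which is orthogonal in the sense of Cox and Reid (1987). They bound the distance between empirical and population stationary points. They leave the algorithm unanalyzed, because the loss is not convex, and they have no rate for the approximation error. In their application all fitted shapes are below $0.3$, and they conclude that the claims are insurable. This raises the question studied here: *if the fit is wrong, what do small fitted shapes still prove?*

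We give two answers. First, a lack of fit cannot lower the shape on average, and the orthogonal parametrization makes this true along the whole boosting path (Theorems 1 and 2). Second, we determine the order of the largest group of uninsurable risks that can remain hidden from every procedure (Theorem 3).

**Tail regression under misspecification.** Available guarantees rely on regularity of the parameter functions (Gnecco et al., 2024), on a parametric form (Chen and Zhou, 2026), or on comparison with the best element of a class (Farkas et al., 2024; Lhaut and Lopez, 2026). Peng et al. (2026) test the specification of tail index models. To our knowledge, neither the sign and exact size of the misspecification bias in GP regression, nor the rates of Theorem 3, have been obtained before.

Several ingredients are classical. Heterogeneity is known to thicken tails (Proschan, 1963; Einmahl and He, 2023). The score (2) below is a weighted least-squares contrast for hazard rates (Reynaud-Bouret, 2006; Dawid and Musio, 2014); the new point is that it coincides with the orthogonal GP gradient. At $\xi=0$, the resulting inequality is a Cauchy–Schwarz bound of the type studied by Nanda (2010) and Bhattacharjee et al. (2013). Bladt and Øhlenschlæger (2026) use other scoring rules for tail inference. One-sided nonparametric inference goes back to Donoho (1988); see Zhang and Janson (2020) for bounds that tolerate a wrong regression fit, and Patra and Sen (2016) for mixing proportions. Our lower bound randomizes the regression function as in Barber (2020).

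**Outline.** Section 2 describes the model and the algorithm. Section 3 treats the approximation, stochastic and threshold errors. Section 4 deals with insurability, and Section 5 concludes. Notation, auxiliary results and proofs are in Appendices A, B and C.

## 2 Orthogonal boosting and failure rates

Let $Y$ be a loss with covariates $X\in\mathbb X\subset\mathbb R^d$. Let $u$ be a positive threshold function, either deterministic or built on independent data. We write $(X,Z)$ for the pair $(X,Y-u(X))$ given $Y>u(X)$, and we observe $k$ independent copies $(X_i,Z_i)$. Given $X=x$, the excess $Z$ is assumed to have a density, and its survival function is denoted by $\overline G_x$.

**GP negative log-likelihood.** The law $\mathrm{GP}(\sigma,\xi)$ has survival function $(1+\xi z/\sigma)_+^{-1/\xi}$. For $\xi>-1$, put $\phi=(\nu,\xi)$ with $\nu=\sigma(1+\xi)$. The loss is

$$L(\phi,z)=\Big(1+\frac1\xi\Big)\log\Big(1+\frac{\xi(1+\xi)z}{\nu}\Big)+\log\nu-\log(1+\xi),$$

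with partial derivatives $\dot L_1$ in $\nu$ and $\dot L_2$ in $\xi$. For $\xi>-1/2$, the Fisher information is diagonal, with entry $(1+\xi)^{-2}$ for the shape. A *fit* is a measurable map $F=(\nu,\xi)$ on $\mathbb X$.

**Failure rates.** The generalized failure rates (Lariviere, 2006) of the true and fitted laws are

$$q_0(z\mid x)=-\frac{z\,\overline G_x'(z)}{\overline G_x(z)},\qquad q_\phi(z)=\frac z{\sigma+\xi z}.$$

We summarize the true tail by

$$\kappa_0(x)=\mathsf E[q_0(Z\mid x)\mid X=x]=\int q_0(z\mid x)^2\,\overline G_x(z)\frac{dz}z. \tag{1}$$

If the excess is $\mathrm{GP}(\sigma_0,\xi_0)$ with $\xi_0>-1$, then $q_0(Z)=(1-e^{-\xi_0E})/\xi_0$ with $E$ standard exponential, so that $\kappa_0=1/(1+\xi_0)$. For a function $q\ge0$, define

$$S(q,z)=2q(z)-\int_0^zq(t)^2\frac{dt}t. \tag{2}$$

Our starting point, proved in Lemma 1, is the identity

$$\frac1{1+\xi}+\dot L_2(\phi,z)=S(q_\phi,z). \tag{3}$$

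**Gradient boosting.** Trees are binary, with splits of the form $x^{(j)}\le c$. Fix floors $\nu_L,\xi_L>0$.

> **Algorithm 1.** Let $F^{(0)}$ be a constant minimizing $\sum_iL(\phi,Z_i)$ over $[\nu_L,\infty)\times[\xi_L,\infty)$. For $t=1,2,\dots$:
>
> 1. Choose the splits of a tree $h_t$. On each leaf, let $h_t$ be the average of $-\dot L_2(F^{(t-1)}(X_i),Z_i)$ over the $X_i$ in that leaf.
> 2. Choose a tree $h_t'$ for the scale and a learning rate $\lambda_t\in[0,1]$.
> 3. Define $F^{(t)}$ by $\xi^{(t)}=\max\{\xi^{(t-1)}+\lambda_th_t,\xi_L\}$ and $\nu^{(t)}=\max\{\nu^{(t-1)}+h_t',\nu_L\}$.

All choices may depend on the data. Least-squares trees for both gradients give the procedure of Lhaut and Lopez (2026), except that we fit the trees to the exceedances only, and clamp from below at each step instead of on both sides at the end. We write $J_T$ for the total number of leaves used in $T$ iterations, and

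$$\bar\xi_T=\frac1k\sum_{i=1}^k\xi^{(T)}(X_i).$$

## 3 One-sided theory

The fitted shape may differ from the truth because the trees approximate it poorly, because the sample is finite, or because the threshold is finite. We show that the first error has a sign, and we bound the other two.

### 3.1 Assumptions and discussion

Each result specifies which of the following assumptions it uses.

**Assumption 1 (Bounded failure rate).** For all $x$ and $z$, $q_0(z\mid x)\le1/\xi_L$.

**Assumption 2 (GP excesses).** There are measurable functions $\sigma_0,\xi_0$ such that $Z\mid X=x\sim\mathrm{GP}(\sigma_0(x),\xi_0(x))$.

Assumption 1 follows from Assumption 2 when $\xi_0\ge\xi_L$, whatever the scale function. Proposition 2 gives a version for approximately Pareto tails.

We do not use the Fisher information condition of Lhaut and Lopez (2026, Assumption 6). Its left-hand side involves the norm of a linear map into $\mathbb R^2$, so it cannot hold as stated once the base learners span more than two dimensions in $L_1$.

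### 3.2 Approximation error

Call a fit *admissible* if $\xi>-1$, if $\sigma(X)+\xi(X)Z>0$ almost surely, and if both $\dot L_j(F(X),Z)$ are integrable. We measure its error at $x$ by

$$D_F(x)=\int\{q_{F(x)}(z)-q_0(z\mid x)\}^2\,\overline G_x(z)\frac{dz}z .$$

This quantity does not depend on the monetary unit. It vanishes exactly when the fitted and true laws at $x$ agree.

**Theorem 1.** *Suppose that $\mathsf E\kappa_0(X)<\infty$ and let $F$ be admissible. Almost surely,*

$$\frac1{1+\xi(X)}+\mathsf E[\dot L_2(F(X),Z)\mid X]=\kappa_0(X)-D_F(X). \tag{4}$$

*In particular, suppose that Assumption 2 holds with $\xi_0>-1$. If a set $A$ of positive probability satisfies $\mathsf E[\dot L_2(F(X),Z)\,\mathbb I\{X\in A\}]=0$, then*

$$\mathsf E\Big[\frac{\xi(X)}{1+\xi(X)}\,\Big|\,X\in A\Big]=\mathsf E\Big[\frac{\xi_0(X)}{1+\xi_0(X)}\,\Big|\,X\in A\Big]+\mathsf E[D_F(X)\mid X\in A]. \tag{5}$$

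At a stationary point of the population risk over sums of trees, the condition on $A$ holds for $\mathbb X$ and for every leaf that the trees can form. Hence every such point, including a spurious local minimum, overstates the tail on each of these regions. With stumps, (5) also holds conditionally on any single covariate.

Taking $A=\mathbb X$ ranks all stationary points, even across model classes. Of two such fits, the one with the smaller mean of $\xi/(1+\xi)$ has the smaller error $\mathsf ED_F(X)$.

The identity also applies to other GP regressions. If $\mathcal L$ is the loss in the coordinates $(\sigma,\xi)$, then $(1+\xi)\dot L_2=(1+\xi)\partial_\xi\mathcal L-\sigma\partial_\sigma\mathcal L$. Suppose that $\xi$ ranges over a linear space containing the constants, and that $\sigma$ may be multiplied by any positive constant. The score equations then give $\mathsf E[(1+\xi)\dot L_2]=0$, and (4) yields, under Assumption 2,

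$$\mathsf E\Big[\frac{1+\xi(X)}{1+\xi_0(X)}\Big]=1+\mathsf E[(1+\xi(X))D_F(X)]\ge1 .$$

Away from stationarity, the parametrization matters. By (4), when the fitted shape is correct, no error on the scale can make the expected gradient step lower it. This property characterizes orthogonality.

**Proposition 1.** *Let $\nu=N(\eta,\xi)$ be a differentiable reparametrization, and take a point with $\xi>0$ and $\partial_\xi N\neq0$. There is a GP law with this same shape $\xi$ under which the partial derivative of the reparametrized loss in $\xi$, at that point, has a positive mean.*

### 3.3 Stochastic error

An *ensemble* is a function obtained from a constant by finitely many steps $f\mapsto\max\{f+h,c\}$, with $h$ a tree and $c\in\mathbb R$. Sums of trees are a special case. Let $\mathcal F_J$ be the set of fits with values in $(0,\infty)\times[\xi_L,\infty)$ whose two coordinates are ensembles using at most $J$ leaves altogether. Put

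$$\widehat\kappa(F)=\frac1k\sum_{i=1}^k\Big\{\frac1{1+\xi(X_i)}+\dot L_2(F(X_i),Z_i)\Big\},\qquad\bar\kappa_0=\frac1k\sum_{i=1}^k\kappa_0(X_i).$$

**Theorem 2.** *There is a universal constant $C$ with the following property. Let Assumption 1 hold, let $\delta\in(0,1)$, and set*

$$\varepsilon_k(J)=\frac C{\xi_L}\Big\{\sqrt{\frac{\log(2/\delta)}k}+\frac{J\log(2dkJ)+\log(2/\delta)}k\Big\}.$$

*Given the covariates, with probability at least $1-\delta$:*

*(i) $\widehat\kappa(F)\le\bar\kappa_0+\varepsilon_k(J)$ for all $J\ge1$ and all $F\in\mathcal F_J$;*

*(ii) for every run of Algorithm 1 and all $T\ge1$,*

$$\frac1{1+\bar\xi_T}\le\bar\kappa_0+\varepsilon_k(J_T).$$

*Moreover, let Assumption 2 hold with a constant $\xi_0\ge\xi_L$. Let $T$ be any data-dependent index such that $J_T\le J(k)$, where $J(k)\log(2dkJ(k))=o(\sqrt k)$. Then, for every $z>0$,*

$$\limsup_{k\to\infty}\ \sup_{\sigma_0(\cdot)}\ \mathsf P\Big(\bar\xi_T<\xi_0-\frac{z(1+\xi_0)}{\sqrt k}\Big)\le1-\Phi(z). \tag{6}$$

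The bound contains no approximation term and no optimization term, and it does not depend on the range of the scale. The right-hand side of (6) is the limit for maximum likelihood in the two-parameter GP model. Thus an arbitrary scale function, however badly fitted, does not increase the asymptotic risk of underestimation.

For fixed dimension, depth and step size, the stochastic bound of Lhaut and Lopez (2026) is of order $T\log k/\sqrt k$, while ours is of order $k^{-1/2}+T\log k/k$. The targets differ: theirs is a distance to a stationary point, and ours is a one-sided average error relative to the truth.

The term $J/k$ in (i) is sharp up to the logarithm. Take $d=1$, distinct covariates and constant true parameters. Let $F$ be the truth, except that $\sigma(X_i)=Z_i/2$ at the $J-1$ smallest covariates. For fixed $\xi$, $S(q_\phi,z)$ is a function of $z/\sigma$ with a strict maximum at $2$. Hence $\mathsf E\widehat\kappa(F)=\bar\kappa_0+c(J-1)/k$ with $c>0$.

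Part (i) covers other implementations, such as those using Newton leaf values or subsampling, provided that their output lies in $\mathcal F_J$. Part (ii) and (6) use the leaf averages of Algorithm 1.

### 3.4 Bias error

**Proposition 2.** *Let $\xi_0(x)>0$ and $r\le1/2$. Suppose that*

$$\Big|\frac{y f_{Y\mid X=x}(y)}{\overline F_{Y\mid X=x}(y)}-\frac1{\xi_0(x)}\Big|\le r,\qquad y\ge u(x).$$

*Then $q_0(\cdot\mid x)\le1/\xi_0(x)+r$ and $\kappa_0(x)\le1/(1+\xi_0(x))+2r$.*

Under Assumptions 1 and 7 of Lhaut and Lopez (2026), the hypothesis holds for all $x$, with $r\to0$ as $\inf u\to\infty$. The threshold need not estimate a conditional quantile.

Suppose that the hypothesis holds for all $x$ and that $1/\xi_0+r\le1/\xi_L$. Let $1+\xi_H$ be the harmonic mean of the numbers $1+\xi_0(X_i)$. Theorem 2(ii) and the inequality $1/(1+y)\ge1-y$ give, with probability at least $1-\delta$,

$$\bar\xi_T\ge\xi_H-(1+\xi_H)^2\{\varepsilon_k(J_T)+2r\}\qquad\text{for all }T\ge1 .$$

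## 4 Application: certifying insurability

The previous results control averages, and leave room for a small group with a very heavy tail. We now determine how small this group can be proved to be.

**Valid bounds.** Fix a non-atomic law $P_X$, a level $\delta\in(0,1/2)$ and $\gamma>0$. For $m\in\{1,2,\dots,\infty\}$, let $\mathcal P_m$ be the set of laws of $(X,Z)$ with $X\sim P_X$ that satisfy Assumption 2 with $\xi_0\ge-1/m$. Nothing else is required of $\sigma_0$ and $\xi_0$. Our target is

$$\pi_\gamma(P)=P_X\{x:\xi_0(x)\ge\gamma\}.$$

For $\gamma=1$, this is the share of exceedances coming from infinite-mean risks. If $u$ is a conditional quantile, it is also their share in the portfolio. A statistic $U_k$ is *valid* if

$$P^k(\pi_\gamma(P)\le U_k)\ge1-\delta\qquad\text{for all }P\in\mathcal P_m .$$

We want $U_k$ to be small when the risk is benign. Fix $0<\xi_U<\gamma$ and $0<\sigma_L\le\sigma_U$. Let $\mathcal Q\subset\mathcal P_m$ consist of the laws with $\sigma_0\in[\sigma_L,\sigma_U]$ and $\xi_0\in[0,\xi_U]$, and let $P_*\in\mathcal Q$ have the constant parameters $(\sigma_L,\xi_U)$. Define $\beta=\min\{\beta_1,\beta_2\}$, where

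$$\beta_1=\frac{1+\gamma-\xi_U}{2+\gamma},\qquad\beta_2=\frac{\gamma-\xi_U}{\gamma+1/(m+1)} .$$

**Theorem 3.** *(i) There is $c>0$ such that, for all $k$, every valid $U_k$ satisfies $P_*^k(U_k\ge ck^{-\beta})\ge1-2\delta$.*

*(ii) Unless $m=\infty$ and $\gamma=2\xi_U$, there are valid statistics with $U_k=O_{\mathsf P}(k^{-\beta})$ uniformly over $\mathcal Q$. For finite $m$, they do not depend on $(\sigma_L,\sigma_U,\xi_U)$.*

In the excluded case $\beta=1/2$, and the statistics for large finite $m$ attain every smaller exponent. We do not determine the exact rate there.

The optimal statistic uses both ends of the sample. A heavy-tailed group with a large scale reveals itself through the largest excess. A group with a small scale does not, but it produces a spike of very small excesses. Balancing the two effects gives the exponent.

For $\gamma=1$ and $m=\infty$, the exponent is $(2-\xi_U)/3$ if $\xi_U<1/2$, and $1-\xi_U$ if $\xi_U>1/2$. The rate is therefore faster than $k^{-1/2}$ in the finite-variance case. The optimal statistic ignores the covariates, and by (i) no regression method improves on its rate.

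**The opposite claim.** Heavy tails cannot be certified in the same generality. Every GP law with $\xi\ge0$ is a mixture of exponential laws. By Lemma 6, applied to the acceptance region, a level-$\delta$ test of $\xi_0\equiv0$ with unrestricted scale function has power at most $\delta$ on all of $\mathcal P_\infty$.

**The malpractice example.** For $\gamma=1$ and the value $\xi_U=0.3$ reported by Lhaut and Lopez (2026), the exponents are as follows.

| Shapes allowed | $\xi_0\ge-1$ | $\xi_0\ge-1/2$ | $\xi_0\ge0$ |
|---|---|---|---|
| $\beta$ | $7/15$ | $21/40$ | $17/30$ |

We have not reanalyzed these data. Their model may have up to $1136$ leaves for $1417$ excesses, too many for Theorem 2 to be informative. In such a case one should evaluate $\widehat\kappa(F)$ on held-out data, where (4) shows that its mean is at most $\mathsf E\kappa_0(X)$.

## 5 Conclusion

The orthogonal parametrization gives the approximation error of GP boosting a sign. A lack of fit raises the average shape, while overfitting can lower it by at most order $J/k$, up to a logarithm. Small fitted shapes from a model of moderate size are thus evidence of a light average tail, even if the model is wrong. They do not exclude an uninsurable share of order $k^{-\beta}$, and neither does any valid procedure. Theorem 3 concerns the exact GP model, and its extension to approximately GP excesses remains open.

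## A Notation

- $[k]=\{1,\dots,k\}$, $y_+=\max\{y,0\}$ and $1/\infty=0$. Formulas at $\xi=0$ are understood by continuity.
- Integrals against $\overline G_x(z)\,dz/z$ run over $\{z>0:\overline G_x(z)>0\}$.
- $\Phi$ is the standard normal distribution function, and $\Gamma_a$ is a Gamma variable with shape $a$ and rate one.
- $\mathrm{Lom}(a,b)=\mathrm{GP}(b/a,1/a)$ has survival function $(1+z/b)^{-a}$.
- $\mathrm{TV}$ is the total variation distance, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.
- $C$ may change from line to line. It is universal in Lemma 3 and Theorem 2. In the proof of Theorem 3, it may depend on $(\gamma,m,\delta,\sigma_L,\sigma_U,\xi_U)$.

## B Auxiliary results

**Lemma 1 (Shape gradient).** *Identity (3) holds whenever $\xi>-1$ and $\sigma+\xi z>0$. For $\xi>0$, the function $q_{(\nu,\xi)}(z)$ decreases from $1/\xi$ to $0$ as $\nu$ increases, and it is $1$-Lipschitz in $1/\xi$ for fixed $\nu$.*

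*Proof.* Write $q=q_\phi(z)$. Differentiating $L$, and integrating $t/(\sigma+\xi t)^2$, gives

$$\dot L_2+\frac1{1+\xi}=\Big(2+\frac1\xi\Big)q-\frac{\log(1+\xi z/\sigma)}{\xi^2},\qquad\int_0^zq_\phi(t)^2\frac{dt}t=\frac{\log(1+\xi z/\sigma)}{\xi^2}-\frac q\xi .$$

This proves (3). Monotonicity in $\nu$ is clear. At fixed $\nu$,

$$\partial_\xi q=\frac{q(1-\xi q)}{1+\xi}-q^2$$

is a difference of two numbers in $[0,\xi^{-2}]$, which gives the Lipschitz bound. ∎

In the next two lemmas, $B=1/\xi_L$.

**Lemma 2 (Exponential bound).** *Let $Z$ have generalized failure rate $q_0\le B$. For every measurable $q$ with values in $[0,B]$,*

$$\mathsf E\exp\Big\{\frac{S(q,Z)-S(q_0,Z)}{2B}\Big\}\le1 .$$

*Proof.* Put $\zeta=(q-q_0)/B\in[-1,1]$. We claim that $q_0(e^\zeta-1-\zeta)\le B\zeta^2/2$. For $\zeta\le0$, this follows from $e^\zeta-1-\zeta\le\zeta^2/2$. For $\zeta>0$, it follows from $q_0\le B(1-\zeta)\le Be^{-\zeta}$ and $e^\zeta-1-\zeta\le e^\zeta\zeta^2/2$. Therefore

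$$\frac{q^2-q_0^2}{2B}=q_0\zeta+\frac{B\zeta^2}2\ge q_0(e^\zeta-1).$$

The exponent in the statement is thus at most $\zeta(Z)-\int_0^Z(e^\zeta-1)q_0\,dt/t$. Since $Z$ has density $z^{-1}q_0(z)\exp(-\int_0^zq_0\,dt/t)$, the expectation is at most

$$\int_0^\infty\frac{e^{\zeta(z)}q_0(z)}z\exp\Big(-\int_0^ze^\zeta q_0\frac{dt}t\Big)dz\le1 .\qquad∎$$

**Lemma 3 (Brackets for ensembles).** *Condition on the covariates. For $J\ge1$, there are $N_J$ deterministic families $(q_i^-,q_i^+)_{i\in[k]}$ of functions with the following properties:*

- *$\log N_J\le CJ\log(2dkJ)$;*
- *$0\le q_i^-\le q_i^+\le B$ and $\mathsf E(q_i^+-q_i^-)(Z_i)\le3B/k$;*
- *for each $F\in\mathcal F_J$, some family satisfies $q_i^-\le q_{F(X_i)}\le q_i^+$ for all $i$.*

*Proof.* For $l\in[k]$, let $\alpha_l=lB/k$. Write $q[\nu,l]=q_{(\nu,1/\alpha_l)}$, with $q[0,l]=\alpha_l$ and $q[\infty,l]=0$. The map $\nu\mapsto\mathsf E\,q[\nu,l](Z_i)$ decreases continuously from $\alpha_l$ to $0$. Hence fewer than $k$ points cut $[0,\infty]$ into intervals on each of which it varies by at most $B/k$. Let $\mathcal G_i$ be the union of these points over $l$, so that $|\mathcal G_i|\le k^2$.

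The *type* of $F$ is the list of the indicators $\mathbb I\{\xi(X_i)\ge1/\alpha_l\}$ and $\mathbb I\{\nu(X_i)\ge g\}$, for $i,l\in[k]$ and $g\in\mathcal G_i$. For each $i$, the type determines an $l$ with $|1/\xi(X_i)-\alpha_l|\le B/k$. It also determines consecutive points $\nu^-\le\nu(X_i)\le\nu^+$ of $\mathcal G_i\cup\{0,\infty\}$. By Lemma 1, the functions

$$q_i^-=(q[\nu^+,l]-B/k)_+,\qquad q_i^+=\min\{q[\nu^-,l]+B/k,\,B\}$$

have the last two properties. It remains to count the types.

List the nodes of all trees in preorder, with a separator between the two coordinates, and pad with separators to length $2J$. Each symbol is a leaf, a separator, or one of at most $d(k+1)$ splits of the sample. There are thus at most $(d(k+1)+2)^{2J}$ layouts.

Given the layout, $F$ is described on the sample by at most $2J+2$ real parameters: initial constants, leaf values and floors. By unrolling the recursion, each coordinate of $F(X_i)$ is a maximum of at most $J+1$ linear forms in these parameters. The type is therefore determined by at most $N=2(J+1)k^3$ affine inequalities. Homogeneous half-spaces of $\mathbb R^{2J+3}$ have VC dimension $2J+3$, so by Sauer's lemma these inequalities produce at most $(N+1)^{2J+3}$ patterns. Multiplying the two counts completes the proof. ∎

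The next representations are classical; see Williamson (1956) for the theory behind (c).

**Lemma 4 (Mixtures).**

*(a) For $\xi\ge0$, the survival function of $\mathrm{GP}(\sigma,\xi)$ is $\mathsf Ee^{-z\Theta}$, where $\mathsf E\Theta^p=\sigma^{-p}\prod_{j=0}^{p-1}(1+j\xi)$. For $\mathrm{Lom}(a,b)$, one has $\Theta=\Gamma_a/b$.*

*(b) If $a'<a$, then $\mathrm{Lom}(a',b)$ is a mixture of the laws $\mathrm{Lom}(a,b')$, $b'>0$.*

*(c) Let $K_v$ have survival function $(1-z/v)_+^m$, or $e^{-z/v}$ if $m=\infty$. It is a GP law with shape $-1/m$, and $\mathrm{Lom}(a,b)=\int K_v\,g_{a,b}(v)\,dv$, where*

$$g_{a,b}(v)=\frac{\Gamma(a+m+1)}{\Gamma(a)\,m!}\frac{b^av^m}{(b+v)^{a+m+1}}\quad(m<\infty),\qquad g_{a,b}(v)=\frac{b^ae^{-b/v}}{\Gamma(a)v^{a+1}}\quad(m=\infty).$$

*Proof.* Part (a) is the Laplace transform of the Gamma law, with $\Theta=1/\sigma$ when $\xi=0$. It also gives (c) for $m=\infty$. Part (b) holds because $\Gamma_{a'}$ is distributed as $\Gamma_a$ times an independent $\mathrm{Beta}(a',a-a')$ variable. For finite $m$, (c) is the Beta integral

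$$\int_z^\infty\frac{(v-z)^m}{(b+v)^{a+m+1}}dv=\frac{\Gamma(a)\,m!}{\Gamma(a+m+1)}(b+z)^{-a}.\qquad∎$$

**Lemma 5 (Using both ends of the distribution).** *Let $P\in\mathcal P_m$, let $\overline G$ be the marginal survival function of $Z$, and put $a=1/\gamma$. Take $p=m+1$, or any integer $p\ge1$ if $m=\infty$. For $w,s,M>0$, define*

$$\Delta=\sum_{j=0}^p(-1)^j\binom pj\overline G(jw),\qquad\rho=\mathsf E(1-e^{-w\Gamma_a/s})^p .$$

*Then $\pi_\gamma(P)\le(1+M/s)^a\,\overline G(M)+\Delta/\rho$.*

*Proof.* The right-hand side is linear in $\overline G$. It suffices to show that it is nonnegative for a single GP law with shape $\xi\ge-1/m$, and at least one when $\xi\ge\gamma$.

If $\xi\ge0$, Lemma 4(a) gives $\Delta=\mathsf E(1-e^{-w\Theta})^p\ge0$. If $-1/m\le\xi<0$, then $\overline G(z)=(1-z/v)_+^r$ with $r\ge m$. In this case $\overline G^{(m-1)}$ is absolutely continuous and $\chi=(-1)^m\overline G^{(m)}$ is nonincreasing. Hence

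$$\Delta=\int_{[0,w]^m}\{\chi(t_1+\dots+t_m)-\chi(w+t_1+\dots+t_m)\}\,dt\ge0 .$$

For $\xi\ge\gamma$, Lemma 4(b) reduces the claim to the laws $\mathrm{Lom}(a,b)$. If $b\ge s$, the first term is at least one. If $b<s$, then $\Delta=\mathsf E(1-e^{-w\Gamma_a/b})^p\ge\rho$. ∎

**Lemma 6 (From mixtures to regression functions).** *Let $X\sim P_X$ be non-atomic and let $\omega$ be an independent uniform variable. Let $\theta=(\sigma,\xi)$ be measurable, and let $Q$ be the law of $(X,Z)$ when $Z\mid X,\omega\sim\mathrm{GP}(\theta(X,\omega))$. Put $\pi=\mathsf P(\xi(X,\omega)\ge\gamma)$. For every sample event $\mathcal E$ and every $\eta>0$, there is a measurable map $x\mapsto\omega(x)$ such that the law $P$ with parameter function $\theta(x,\omega(x))$ satisfies*

$$|\pi_\gamma(P)-\pi|\le\eta,\qquad P^k(\mathcal E)\le Q^k(\mathcal E)+\eta .$$

*Proof.* Partition $\mathbb X$ into $n$ cells of probability $1/n$. Let $\omega(x)$ be constant on each cell, with independent uniform values. This defines a random law $P$. When the $X_i$ fall in distinct cells, their labels are independent, so the mean of $P^k(\mathcal E)$ is at most $Q^k(\mathcal E)+k^2/n$. Also, $\pi_\gamma(P)$ has mean $\pi$ and variance at most $1/n$. By Chebyshev's inequality, for $n>\eta^{-2}$, some realization satisfies $|\pi_\gamma(P)-\pi|\le\eta$ and

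$$P^k(\mathcal E)\le\frac{Q^k(\mathcal E)+k^2/n}{1-1/(n\eta^2)} .$$

It remains to take $n$ large. ∎

## C Proofs

### Proof of Theorem 1

Condition on $X=x$ and write $q=q_{F(x)}$. We have $\dot L_1=\{1-(1+\xi)q(Z)\}/\nu$. Together with (3), admissibility implies that $q(Z)$ and $\int_0^Zq^2\,dt/t$ are integrable for almost every $x$. The density of $Z$ is $q_0\overline G_x/z$, so Fubini's theorem and (1) give

$$\mathsf E[S(q,Z)\mid X=x]=\int(2qq_0-q^2)\,\overline G_x\frac{dz}z=\kappa_0(x)-D_F(x). \tag{7}$$

By (3), this is (4). The nonnegative variables $1/(1+\xi(X))$ and $D_F(X)$ have an integrable sum, so each is integrable. Averaging (4) over $A$ gives (5). ∎

### Proof of Proposition 1

The derivative in question is $\dot L_2+(\partial_\xi N)\dot L_1$. Let the fitted scale be $\sigma$, and let $Z\sim\mathrm{GP}((1+\tau)\sigma,\xi)$ with $|\tau|<1$. Then

$$q_\phi(z)-q_0(z)=\tau\,q_0(z)\frac\sigma{\sigma+\xi z}.$$

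By (4), $|\mathsf E\dot L_2|\le\tau^2/(1+\xi)$. Since $\mathsf Eq_0(Z)=1/(1+\xi)$, we also have

$$\mathsf E\dot L_1=\frac{1+\xi}\nu\,\mathsf E(q_0-q_\phi)(Z)=-(c+o(1))\tau,\qquad\tau\to0,$$

with $c>0$. A small $\tau$ whose sign is opposite to that of $\partial_\xi N$ gives the result. ∎

### Proof of Theorem 2

We condition on the covariates. Put $B=1/\xi_L$, $S_i=S(q_0(\cdot\mid X_i),Z_i)$ and $\bar S=k^{-1}\sum_iS_i$.

**Comparison with the true failure rate.** Fix a family from Lemma 3 and $y>0$. By Lemma 2 and Markov's inequality, outside an event of probability at most $e^{-y}$,

$$\sum_i\{S(q_i^-,Z_i)-S_i\}\le2By .$$

The independent variables $V_i=(q_i^+-q_i^-)(Z_i)/B$ lie in $[0,1]$, so $\mathsf Ee^{V_i}\le\exp\{3(e-1)/k\}$. Hence $\sum_iV_i\le6+y$ outside another event of probability at most $e^{-y}$. If the family brackets $F$, then

$$S(q_{F(X_i)},Z_i)\le S(q_i^-,Z_i)+2BV_i .$$

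Take $y=y_J=\log(2^{J+2}N_J/\delta)$, and sum the exceptional probabilities over all families and all $J\ge1$. By (3), with probability at least $1-\delta/2$,

$$\widehat\kappa(F)\le\bar S+\frac{B(4y_J+12)}k\qquad\text{for all }J\ge1,\ F\in\mathcal F_J . \tag{8}$$

**Fluctuations of $\bar S$.** The computation (7) with $q=q_0$ gives $\mathsf ES_i=\kappa_0(X_i)$. The variable $\int_0^{Z_i}q_0\,dt/t$ is standard exponential and $q_0\le B$. It follows that $S_i\le2B$ and $\mathsf ES_i^2\le4B^2+2B^2$.

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that independent variables $S_i\le b$ with $\sum_i\mathsf ES_i^2\le v$ satisfy $\sum_i(S_i-\mathsf ES_i)\le\sqrt{2vy}+by/3$ with probability at least $1-e^{-y}$. Thus, with probability at least $1-\delta/2$,

$$\bar S\le\bar\kappa_0+B\sqrt{\frac{12\log(2/\delta)}k}+\frac{2B\log(2/\delta)}{3k}.$$

Together with (8), this proves (i).

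**Analysis of the iterates.** Let $K=\max_{0\le t\le T}\widehat\kappa(F^{(t)})$. We prove the deterministic inequality

$$\frac1{1+\bar\xi_T}\le K. \tag{9}$$

At the initial minimizer, the derivative of the empirical loss in $\xi$ is nonnegative. Hence $1/(1+\bar\xi_0)\le\widehat\kappa(F^{(0)})\le K$, and in particular $K>0$. If $K\ge1$, (9) is trivial. Otherwise put $\xi_*=1/K-1>0$, so that $\bar\xi_0\ge\xi_*$.

Averaging within leaves preserves the sample mean. By the definition of $\widehat\kappa$ and Jensen's inequality, for $t\le T$,

$$\frac1k\sum_ih_t(X_i)=\frac1k\sum_i\frac1{1+\xi^{(t-1)}(X_i)}-\widehat\kappa(F^{(t-1)})\ge\frac1{1+\bar\xi_{t-1}}-K .$$

The floor can only increase the shape, so

$$\bar\xi_t\ge\bar\xi_{t-1}+\lambda_t\Big(\frac1{1+\bar\xi_{t-1}}-\frac1{1+\xi_*}\Big).$$

Since $\lambda_t\le1$, the right-hand side is nondecreasing in $\bar\xi_{t-1}\ge0$, and it equals $\xi_*$ at $\xi_*$. Induction gives $\bar\xi_T\ge\xi_*$, which is (9). All iterates up to $T$ belong to $\mathcal F_{J_T}$, so (ii) follows from (i).

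**Conclusion of the proof.** In the setting of (6), $S_i$ is a fixed function of $Z_i/\sigma_0(X_i)$. The $S_i$ are therefore i.i.d., with a law that does not depend on $\sigma_0$. Their mean is $1/(1+\xi_0)$, and by (3) their variance is the Fisher information $(1+\xi_0)^{-2}$.

Apply (8) with $\delta=1/k$, and then (9). With probability at least $1-1/k$, we have $1/(1+\bar\xi_T)\le\bar S+o(k^{-1/2})$, with a deterministic remainder. The event in (6) then implies that $\sqrt k\{(1+\xi_0)\bar S-1\}>z-o(1)$. The central limit theorem gives (6). ∎

### Proof of Proposition 2

Drop $x$ from the notation and put $\alpha=1/\xi_0$. The hypothesis gives $q_0(z)\le(\alpha+r)z/(u+z)$, which proves the first claim. It also gives $\mathsf P(Y>uv\mid Y>u)\le v^{r-\alpha}$ for $v\ge1$. Therefore

$$\kappa_0\le(\alpha+r)\,\mathsf E[1-u/Y\mid Y>u]\le(\alpha+r)\int_1^\infty v^{r-\alpha-2}dv=\frac{\alpha+r}{1+\alpha-r}.$$

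This exceeds $\alpha/(1+\alpha)=1/(1+\xi_0)$ by $r(1+2\alpha)/\{(1+\alpha)(1+\alpha-r)\}$, which is at most $2r$. ∎

### Proof of Theorem 3

Put $a=1/\gamma$ and $\alpha=1/\xi_U>a$. We will use

$$\beta_2\le1-a\xi_U,\qquad\beta_1-(1-a\xi_U)=\frac{2\xi_U-\gamma}{\gamma(2+\gamma)}. \tag{10}$$

**Reduction for the lower bound.** The class $\mathcal P_m$ is invariant under rescaling. We may thus assume that $Z\sim G_*=\mathrm{Lom}(\alpha,1)$ under $P_*$. Put $\bar z=k^{\xi_U}$ and $\epsilon=ck^{-\beta}$, with $c\in(0,1)$ to be chosen. Define $s$ by

$$k^{-\beta}(s/\bar z)^a=1/k. \tag{11}$$

By (10), $s\le1$. We construct below a mixture $G$ of GP laws with shapes at least $-1/m$, which gives weight $\epsilon$ to $\mathrm{Lom}(a,s)$ and satisfies $\mathrm{TV}(G^k,G_*^k)\le\delta$ for small $c$.

This suffices for (i). Apply Lemma 6 to $Q=P_X\otimes G$ and $\mathcal E=\{U_k\ge\epsilon/2\}$, with $\eta\le\epsilon/2$. The resulting law $P\in\mathcal P_m$ has $\pi_\gamma(P)\ge\epsilon/2$, so validity gives $1-\delta\le P^k(\mathcal E)\le Q^k(\mathcal E)+\eta$. Letting $\eta\to0$, we obtain $P_*^k(\mathcal E)\ge1-2\delta$.

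**The case $\beta=\beta_1<\beta_2$.** Here $\alpha>2a$ by (10), and (11) gives $k^{-\beta}=\sqrt{s/k}$. Take $G=(1-\epsilon)G_*+\epsilon\,\mathrm{Lom}(a,s)$. Let $f_*$ and $f$ be the densities of the two components. Using $(\sqrt y-\sqrt{y'})^2\le\min\{(y-y')^2/y',|y-y'|\}$, we get

$$H^2(G,G_*)\le\epsilon^2\Big(1+\int_0^{\bar z}\frac{f^2}{f_*}\Big)+\epsilon\{(s/\bar z)^a+\bar z^{-\alpha}\}.$$

Since $f(z)=as^a(s+z)^{-a-1}$ and $f_*(z)=\alpha(1+z)^{-\alpha-1}$,

$$\int_0^1\frac{f^2}{f_*}\le\frac Cs,\qquad\int_1^{\bar z}\frac{f^2}{f_*}\le Cs^{2a}\bar z^{\alpha-2a}.$$

Now $\bar z^\alpha=k$, $\epsilon^2/s=c^2/k$ and $\epsilon(s/\bar z)^a=c/k$. Hence $H^2(G,G_*)\le Cc/k$, and

$$\mathrm{TV}(G^k,G_*^k)\le\sqrt{kH^2(G,G_*)}\le\sqrt{Cc}.$$

**The case $\beta=\beta_2$.** We compare the mixing densities of Lemma 4(c). For finite $m$, (11) gives $k^{-\beta}=s^{m+1}$, and

$$\frac{\epsilon g_{a,s}(v)}{g_{\alpha,1}(v)}=C\epsilon s^a\frac{(1+v)^{\alpha+m+1}}{(s+v)^{a+m+1}}\le\begin{cases}C\epsilon s^{-m-1}=Cc,&v\le1,\\ C\epsilon s^a\bar z^{\alpha-a}=Cc,&1\le v\le\bar z.\end{cases}$$

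For $m=\infty$, we have $s=1$, and the ratio is $C\epsilon v^{\alpha-a}\le Cc$ on $(0,\bar z]$. In both cases, the ratio is at most one on $(0,\bar z]$ when $c$ is small. As $g_{a,s}(v)\le Cs^av^{-a-1}$, it follows that

$$\vartheta:=\int(\epsilon g_{a,s}-g_{\alpha,1})_+\le C\epsilon(s/\bar z)^a=Cc/k .$$

The function

$$g=\epsilon g_{a,s}+\frac{1-\epsilon}{1-\epsilon+\vartheta}\,(g_{\alpha,1}-\epsilon g_{a,s})_+$$

is a probability density, and $g\le\max\{\epsilon g_{a,s},g_{\alpha,1}\}$. Hence $\mathrm{TV}(g,g_{\alpha,1})\le\vartheta$. The law $G=\int K_v\,g(v)\,dv$ gives weight $\epsilon$ to $\mathrm{Lom}(a,s)$ and the remaining weight to GP laws with shape $-1/m$. It satisfies $\mathrm{TV}(G^k,G_*^k)\le k\vartheta\le Cc$. This completes the proof of (i).

**A family of valid bounds.** For $k\ge2$, take two disjoint subsamples of size $k'=\lfloor k/2\rfloor$. Let $M$ be the largest excess in the first. Since $\overline G$ is continuous, $\overline G(M)\le\log(2/\delta)/k'$ with probability at least $1-\delta/2$.

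Take $p$ as in Lemma 5 and $w,s>0$, possibly depending on $M$. Condition on the first subsample. The function

$$\psi(z)=\sum_{j=0}^p(-1)^j\binom pj\mathbb I\{z>jw\}$$

satisfies $\mathsf E\psi(Z)=\Delta$ and $|\psi(z)|\le2^p\,\mathbb I\{z\le pw\}$. On the second subsample, let $\bar\psi$ be its average and let $N$ be the number of excesses in $(0,pw]$. Put $\mu=\mathsf EN$ and $\tau=2/\sqrt\delta$. By Chebyshev's inequality, with probability at least $1-\delta/2$,

$$\Delta-\bar\psi\le2^p\tau\sqrt\mu/k'\qquad\text{and}\qquad\mu-N\le\tau\sqrt\mu .$$

The second inequality implies $\sqrt\mu\le\sqrt N+\tau$. By Lemma 5, the statistic

$$U_k=\Big(1+\frac Ms\Big)^a\frac{\log(2/\delta)}{k'}+\frac{\widehat\Delta}\rho,\qquad\widehat\Delta=\bar\psi+\frac{2^p\tau(\sqrt N+\tau)}{k'},$$

is therefore valid.

Now let $P\in\mathcal Q$. The excess is stochastically smaller than $\mathrm{GP}(\sigma_U,\xi_U)$, so $M=O_{\mathsf P}(k^{\xi_U})$ uniformly. Its density is at most $1/\sigma_L$, so $\mu\le k'pw/\sigma_L$. Lemma 4(a) and $1-e^{-y}\le y$ give $0\le\Delta\le(C_1pw)^p$, with $C_1=(1+\xi_U)/\sigma_L$. Consequently,

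$$\mathsf E[\,|\widehat\Delta|\mid M\,]\le(C_1pw)^p+C\,2^p\big(\sqrt{pw/k}+1/k\big). \tag{12}$$

**Tuning for finite $m$.** Take $p=m+1$ and $w=s=\min\{s_1,s_2\}$, where

$$s_1=(M^a/\sqrt k)^{1/(a+1/2)},\qquad s_2=(M^a/k)^{1/(a+m+1)} .$$

Then $\rho$ is a positive constant. Put

$$R=\frac{(M/s)^a}k=\max\big\{\sqrt{s_1/k},\,s_2^{m+1}\big\}.$$

Both $\sqrt{s/k}$ and $s^{m+1}$ are at most $R$, so (12) gives $\mathsf E[\,|U_k|\mid M\,]\le C(R+1/k)$. Substituting $M=O_{\mathsf P}(k^{\xi_U})$ yields $R=O_{\mathsf P}(k^{-\beta_1}+k^{-\beta_2})$. Since $\beta<1$, the claim follows.

**Tuning for $m=\infty$.** If $\gamma>2\xi_U$, (10) shows that the exponent equals $\beta_1$ for $m=\infty$ and for all large finite values $m'$. As $\mathcal P_\infty\subset\mathcal P_{m'}$, the previous statistic applies.

If $\gamma<2\xi_U$, then $\beta=1-a\xi_U<1/2$. Take

$$\eta=\frac{1/2-\beta}4,\qquad p=\lceil\eta\log k\rceil,\qquad s=\frac{e^{-3-1/\eta}}{C_1},\qquad w=\frac sp .$$

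Since $s$ is constant, the first term of $U_k$ is $O_{\mathsf P}(k^{a\xi_U-1})=O_{\mathsf P}(k^{-\beta})$. Moreover,

$$\rho=\mathsf E(1-e^{-\Gamma_a/p})^p\ge2^{-p}\,\mathsf P(\Gamma_a\ge p)\ge e^{-3p}/C .$$

By (12),

$$\mathsf E|\widehat\Delta|/\rho\le C\big(e^{-p/\eta}+e^{4p}k^{-1/2}\big)\le C\big(k^{-1}+k^{-\beta}\big).$$

This proves (ii). ∎
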